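# Coresets That Survive Deletions: Tight Bounds for Concave Maximization in the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Clarkson showed that maximizing a concave function in the simplex admits ε-coresets of size $O(1/\epsilon)$, with error measured against a nonlinearity constant $C_f$. We ask how large a coreset must be if it is to remain a coreset of the remaining problem after any $z$ coordinates are deleted. For each fixed $z$ we find the worst-case size up to a constant factor, over all dimensions and all continuously differentiable concave $f$ with finite $C_f$. For $z=0,1,2,3,4,\ldots$ it is of order

$$\epsilon^{-1},\quad \epsilon^{-3/2},\quad \epsilon^{-9/4},\quad \epsilon^{-3},\quad \epsilon^{-4},\quad\ldots$$

Except at $z=2$, the lower bounds hold already for minimum enclosing balls. At $z=2$ the example is not quadratic, and is built from a digraph with no short cycles in which every small set is dominated. If only the optimal value has to survive, the tight bound is $\Theta(\epsilon^{-1-z/2})$. Thus sparse approximations and coresets have the same worst-case order of size for at most one deletion, and differ polynomially from two deletions on.

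## 1 Introduction

Let $S$ be the convex hull of the unit basis vectors $e(1),\ldots,e(n)$ of $\mathbb{R}^n$, and let $f$ be continuously differentiable and concave on $S$. The problem

$$\max_{x\in S} f(x) \tag{1}$$

includes the dual of the minimum enclosing ball (MEB) problem and the training of support vector machines (SVM), with one coordinate for each input point. Clarkson [Cla10] proved that a few coordinates always suffice. There is a set of $O(1/\epsilon)$ of them such that solving (1) on that set alone gives a small duality gap for the whole problem.

Often (1) must be solved again with a few points left out. Leave-one-out validation drops each point in turn. The outlier and inlier problems of [Cla10, §1.2, §7.1] ask which points to drop. It would be convenient to have one small set that serves for all these problems at once.

For nonempty $M\subseteq[n]$, let $S_M$ be the face spanned by $\{e(i)\mid i\in M\}$, let $x_M$ be a maximizer of $f$ on $S_M$, and put $v(M):=f(x_M)$. When the coordinates in $Z$ are deleted, the duality gap of a point $x$ is

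$$g_Z(x):=\max_{i\notin Z}\nabla f(x)_i-x^T\nabla f(x).$$

Errors are scaled by the constant $C_f$, recalled in §2 and assumed finite. Throughout, $0<\epsilon\le1$ and $n>z$. A *scenario* is a set $Z\subseteq[n]$ with $|Z|\le z$.

**Definition 1.1.** *Let $N\subseteq[n]$ with $|N|>z$. Then $N$ is an $(\epsilon,z)$-coreset if, for every scenario $Z$,*

$$g_Z(x_{N\setminus Z})\le 2\epsilon C_f .$$

*It is an $(\epsilon,z)$-approximating set if, for every scenario $Z$,*

$$v(N\setminus Z)\ge v([n]\setminus Z)-2\epsilon C_f .$$

By weak duality, every coreset is an approximating set. For $z=0$ the first notion is Definition 4.1 of [Cla10], with $C_f$ in place of the asymptotic constant $C_f^*\le C_f$ used there. If $x_M$ is not unique, our upper and lower bounds hold for every choice of it.

Figure 1 shows the obvious way to build such a coreset. The difficulty is that a superset of a coreset need not be a coreset. A point added for one scenario can spoil the others, and each scenario may need attention many times.

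> **Algorithm 1.2.** Start from a *seed* $N$ with $|N|>z$.
>
> While some scenario $Z$ has a maximizer $x_{N\setminus Z}$ with $g_Z(x_{N\setminus Z})>2\epsilon C_f$, make a *repair for $Z$*:
>
> - $q:=\arg\max_{i\notin Z}\nabla f(x_{N\setminus Z})_i$;
> - $N:=N\cup\{q\}$.

Figure 1. Building an $(\epsilon,z)$-coreset

We show that, with a suitable seed, this procedure is worst-case optimal. Constants in the asymptotic notation depend only on $z$, and lower bounds are for sufficiently small $\epsilon$. The specific results are:

- Every $f$ has an $(\epsilon,z)$-coreset of size $O(\epsilon^{-3/2})$ for $z=1$, of size $O(\epsilon^{-9/4})$ for $z=2$, and of size $O(\epsilon^{-z})$ for $z\ge3$ (Theorem 3.3).
- MEB instances match these bounds for $z=1$ and for $z\ge3$ (Theorems 4.1 and 4.2).
- A non-quadratic concave function matches the bound for $z=2$ (Theorem 5.1).
- Approximating sets of size $O(\epsilon^{-1-z/2})$ always exist, and MEB instances match this for every fixed $z$ (Theorems 3.1 and 4.1).
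- Even for MEB, no dimension-free coreset bound is polynomial in both $z$ and $1/\epsilon$ (§4.2).

| Deletions | Approximating sets | Coresets | Coreset lower bound attained by |
|---|---|---|---|
| $0$ (known) | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ | MEB |
| $1$ | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-3/2})$ | MEB |
| $2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-9/4})$ | the function of §5 |
| $z\ge3$ | $\Theta(\epsilon^{-1-z/2})$ | $\Theta(\epsilon^{-z})$ | MEB |

Figure 2. Worst-case sizes for fixed $z$, over all $n$ and $f$

### 1.1 Coresets and Outliers

Dimension-free coresets for MEB were introduced by Bădoiu, Har-Peled and Indyk [BHPI02]. Bădoiu and Clarkson found their optimal size [BC08], and Gärtner and Jaggi gave tight bounds for polytope distance [GJ09]. These results, like those of [Cla10], concern $z=0$.

In fixed dimension $d$, deletions are cheap. Following Har-Peled and Wang [HPW04], Agarwal, Har-Peled and Yu [AHPY08] showed that repeatedly peeling off ε-kernels gives a set of size $O(z/\epsilon^{(d-1)/2})$ that tolerates $z\ge1$ outliers. Peeling works because kernels can be merged. Dimension-free coresets cannot in general be merged without loss [SBTP23].

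Without a bound on the dimension, the standard tool is to branch on the members of a small solution, as in Matoušek's treatment of optimization with few violated constraints [Mat95]. Applied to the sparse solutions of [Cla10], branching gives approximating sets of size $O(\epsilon^{-z-1})$. Used at accuracy $\epsilon^2$, it gives coresets of size $O(\epsilon^{-2z-2})$. We know of no better dimension-free bounds for Definition 1.1 in earlier work.

There is also recent work on robust and fault-tolerant coresets for clustering [HLW26, PSS26]. It concerns weighted summaries of a sum of costs, a different notion from the one studied here.

### 1.2 Outline

Section 2 collects the facts needed about $C_f$. Section 3 proves the upper bounds. Section 4 gives two examples for enclosing balls, and §5 gives the example for two deletions. Section 6 states what remains open.

## 2 Adding and Removing Coordinates

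As in [Cla10, §2.2], $C_f$ is the least number such that

$$f(x+\alpha(x'-x))\ge f(x)+\alpha(x'-x)^T\nabla f(x)-\alpha^2C_f \tag{2}$$

whenever $x$, $x'$ and $x+\alpha(x'-x)$ all lie in $S$. Negative $\alpha$ is allowed. Write $x(Z):=\sum_{i\in Z}x_i$.

At $x=x_M$, optimality gives

$$\nabla f(x)_i\le x^T\nabla f(x)\quad\text{for } i\in M,\text{ with equality if } x_i>0. \tag{3}$$

Parts (a) to (c) of the next lemma restate arguments of [Cla10].

**Lemma 2.1.** *Let $M\subseteq[n]$ be nonempty.*

*(a) For $0<\delta\le1$, some $M'\subseteq M$ has $|M'|\le4/\delta$ and $v(M')\ge v(M)-\delta C_f$.*

*(b) If $M\cap Z=\emptyset$ and $g_Z(x_M)>2\epsilon C_f$, then an index $q$ attaining the gap has $v(M\cup\{q\})>v(M)+\epsilon^2C_f$.*

*(c) If $w:=x_M(Z)\le1/2$, then $v(M\setminus Z)\ge v(M)-4w^2C_f$.*

*(d) If $M\cap Z=\emptyset$ and $x\in S_{[n]\setminus Z}$, then $f(x)\le v(M)+x([n]\setminus M)\,g_Z(x_M)$.*

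*Proof.* Theorem 2.2 of [Cla10], applied to $S_M$, gives for each $k\ge1$ a point with at most $k+1$ nonzero entries and error at most $4C_f/(k+3)$. Taking $k=\lceil4/\delta\rceil-3$ proves (a).

For (b), use (2) with $x=x_M$, $x'=e(q)$ and $\alpha=\epsilon$.

For (c), assume $w>0$. Let $x'$ be the restriction of $x_M$ to $Z$, divided by $w$, and take $\alpha=-w/(1-w)$ in (2). The resulting point lies in $S_{M\setminus Z}$, and the linear term vanishes by (3).

For (d), concavity gives

$$f(x)\le v(M)+\sum_i x_i\big(\nabla f(x_M)_i-x_M^T\nabla f(x_M)\big).$$

The terms with $i\in M$ are at most zero by (3), and each other term is at most $x_i\,g_Z(x_M)$. □

## 3 Upper Bounds

If $C_f=0$ then $f$ is affine, and the $z+1$ best vertices suffice. In this section we therefore scale $f$ so that $C_f=1$. We also take $z\ge1$.

### 3.1 Sparse Approximation

**Theorem 3.1.** *Every $f$ has an $(\epsilon,z)$-approximating set of size $O(\epsilon^{-1-z/2})$.*

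*Proof.* Build a tree whose nodes are scenarios, with root $\emptyset$. At node $Y$, use Lemma 2.1(a) to choose $M_Y\subseteq[n]\setminus Y$ with $|M_Y|\le4/\epsilon$ and $v(M_Y)\ge v([n]\setminus Y)-\epsilon$. If $|Y|<z$, give $Y$ a child $Y\cup\{i\}$ for each $i$ whose weight in $x_{M_Y}$ exceeds $\sqrt\epsilon/(2z)$. The tree has $O(\epsilon^{-z/2})$ nodes. Let $N$ be the union of the sets $M_Y$ and any $z+1$ indices.

Given a scenario $Z$, descend from the root through nodes contained in $Z$ for as long as possible. At the last node $Y$ we have $x_{M_Y}(Z)\le\sqrt\epsilon/2$. By Lemma 2.1(c),

$$v(N\setminus Z)\ge v(M_Y\setminus Z)\ge v([n]\setminus Y)-2\epsilon\ge v([n]\setminus Z)-2\epsilon.\qquad\square$$

### 3.2 Counting Repairs

The *value* of a repair for $Z$ is $v(N\setminus Z)$ just before the repair. There can be only a few repairs of nearly equal value.

**Lemma 3.2.** *Let $|Y|=z-r$ with $r\ge0$, and let $I$ be an interval of length $\epsilon^2/2$. In any run of Algorithm 1.2, at most $r!\,(4/\epsilon)^r$ repairs have value in $I$ and are for a scenario containing $Y$.*

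*Proof.* Write $I=[t,t+\epsilon^2/2]$ and use induction on $r$. By Lemma 2.1(b), after the first such repair $N$ contains a set $M$, disjoint from $Y$, with $v(M)>t+\epsilon^2$.

Suppose a later such repair is for $Z$. If $x_M(Z)\le\epsilon/3$, then Lemma 2.1(c) shows that its value is at least

$$v(M\setminus Z)>t+\epsilon^2-\tfrac49\epsilon^2,$$

which is outside $I$. So $x_M(Z\setminus Y)>\epsilon/3$.

For $r=0$ this is impossible. For $r\ge1$, the set $Z\setminus Y$ must contain one of the at most $3r/\epsilon$ indices $i$ whose weight in $x_M$ exceeds $\epsilon/(3r)$. Applying the inductive bound to each $Y\cup\{i\}$, the total is at most

$$1+\frac{3r}{\epsilon}(r-1)!\,(4/\epsilon)^{r-1}\le r!\,(4/\epsilon)^r.\qquad\square$$

### 3.3 Choosing the Seed

A more accurate seed is larger, but it confines the values of repairs to shorter intervals. The next proof balances these two costs.

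**Theorem 3.3.** *Every $f$ has an $(\epsilon,z)$-coreset of size $O(\epsilon^{-3/2})$ if $z=1$, of size $O(\epsilon^{-9/4})$ if $z=2$, and of size $O(\epsilon^{-z})$ if $z\ge3$.*

*Proof.* We may assume $\epsilon<1/(9z^2)$, since decreasing $\epsilon$ only strengthens the requirement. Put any $z+1$ indices in the seed. The rest of the seed is chosen recursively, and then Algorithm 1.2 is run. It terminates because each repair adds a new index.

A *class of rank $r$* is a family of scenarios that all contain a given set $Y$ of size $z-r$. For $\epsilon\le\rho<1$, the class has *spread* $\rho$ if a single interval of length $\rho^2$ contains $v(N\setminus Z)$ for every $Z$ in the class and every $N$ containing the seed chosen so far. By convention, every class has spread $1$. Enlarging the seed or passing to a subfamily preserves a spread.

The *cost* of a class is the number of indices put in the seed on its behalf, plus the number of repairs made for its members. We derive bounds $B_r(\rho)$ on the cost of a class of rank $r$ and spread $\rho$. They hold whatever else is put in the seed. There are two ways to treat a class.

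*Stopping.* If $\rho<1$, we may add nothing. Covering the interval by pieces of length $\epsilon^2/2$ and using Lemma 3.2, the cost is

$$O(\rho^2\epsilon^{-r-2}). \tag{4}$$

*Splitting at scale $s$,* where $\epsilon\le s\le\sqrt\epsilon$. Add to the seed a set $M\subseteq[n]\setminus Y$ with $|M|\le4/s^2$ and $v(M)\ge v([n]\setminus Y)-s^2$. Let $w_i$ be the weights of $x_M$. Suppose $Z\supseteq Y$ has all its weights at most $w$, where $s\le w<1/(3z)$. By Lemma 2.1(c), every $N\supseteq M$ satisfies

$$v([n]\setminus Y)\ \ge\ v(N\setminus Z)\ \ge\ v([n]\setminus Y)-s^2-4z^2w^2\ \ge\ v([n]\setminus Y)-(3zw)^2. \tag{5}$$

So the members of the class whose weights are all below $s$ form a class of spread $3zs<1$, and for that class we stop.

Group the other members by their index $i$ of largest weight, breaking ties arbitrarily. Then $i\notin Y$ and $w_i\ge s$. Group $i$ is a class of rank $r-1$, with spread

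$$\rho_i:=\min\{\rho,\,3zw_i\}.$$

This follows from (5) if $3zw_i<\rho$, and is inherited otherwise. There are at most $1/s$ groups, and none if $r=0$. Splitting therefore costs at most

$$O(s^{-2}+s^2\epsilon^{-r-2})+\sum_iB_{r-1}(\rho_i),\qquad\text{where }\ \rho_i\le\rho\ \text{ and }\ \sum_i\rho_i\le3z. \tag{6}$$

We now go through the ranks, always using the option with the smaller bound.

*Rank 0.* Stop, or split with $s=\epsilon^{1/2}$. The minimum of two numbers is at most their geometric mean, so

$$B_0(\rho)=O(\min\{\rho^2\epsilon^{-2},\ \epsilon^{-1}\})=O(\rho\,\epsilon^{-3/2}).$$

*Rank 1.* Stop, or split with $s=\epsilon^{3/4}$. Both parts of (6) are $O(\epsilon^{-3/2})$, so

$$B_1(\rho)=O(\min\{\rho^2\epsilon^{-3},\ \epsilon^{-3/2}\})=O(\rho\,\epsilon^{-9/4}).$$

*Rank 2.* Split with $s=\epsilon$. The first part of (6) is $O(\epsilon^{-2})$. The sum is $O(\epsilon^{-9/4})$, and it is also $O(\sum_i\rho_i^2\epsilon^{-3})=O(\rho\epsilon^{-3})$. Since $\rho\ge\epsilon$,

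$$B_2(\rho)=O(\min\{\rho\,\epsilon^{-3},\ \epsilon^{-9/4}\}).$$

*Rank 3.* Split with $s=\epsilon$. The sum is $O(\sum_i\rho_i\epsilon^{-3})$, so $B_3(\rho)=O(\epsilon^{-3})$.

*Rank $r\ge4$.* Split with $s=\epsilon$. There are at most $1/\epsilon$ groups, so by induction $B_r(\rho)=O(\epsilon^{-r})$.

The family of all scenarios is a class of rank $z$ and spread $1$. The final set has size at most $z+1+B_z(1)$. □

## 4 Lower Bounds for Enclosing Balls

In both examples of this section, every point $p$ has $\|p\|^2=2$, and all inner products are nonnegative. We identify points with their coordinates in (1). With $c:=\sum_px_p\,p$, the dual MEB objective on $S$ and its gap are

$$f(x)=2-\|c\|^2,\qquad g_Z(x)=2\max_{p\notin Z}\big(\|c\|^2-p^Tc\big).$$

The constant $C_f$ is the squared diameter of the point set, which is at most $4$.

Up to an additive constant, $f$ is also the objective for polytope distance and for hard-margin SVM, so the bounds apply to those problems as well. The enclosing radius is at most $\sqrt2$. Hence the coreset bounds also hold, with different constants, for the usual definition in which the ball is expanded by a factor $1+\epsilon$.

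Below, vectors $e$ with different subscripts are orthonormal. Each example has *core points*

$$a_i:=e_0+e_i,\qquad i\in[m].$$

For a $z$-subset $Z\subseteq[m]$, "scenario $Z$" deletes the points $a_i$ with $i\in Z$.

### 4.1 Many Spares for Each Scenario

**Theorem 4.1.** *For each fixed $z\ge0$ and all small enough $\epsilon$, there is an MEB instance for which every $(\epsilon,z)$-approximating set, and so every $(\epsilon,z)$-coreset, has size $\Omega(\epsilon^{-1-z/2})$.*

*Proof.* Put

$$\gamma:=40\epsilon,\qquad\beta:=\sqrt{(z+1)\gamma},\qquad\theta:=\frac{\beta}{z+1},$$

so that $\theta\beta=(z+1)\theta^2=\gamma$. Assume $\beta\le1/10$. Let $d:=\lfloor1/(4\beta)\rfloor$, $m:=d+z$ and $s:=\lceil1/\gamma\rceil$.

Besides the core points, take two points $o_\pm:=(1+\beta)e_0\pm\sigma_0e_*$. For each $z$-subset $Z\subseteq[m]$, take the $s$ *spares*

$$q_{Z,j}:=(1+\beta-\gamma)e_0+\theta\sum_{i\in Z}e_i+\sigma e_{Z,j},\qquad j\in[s].$$

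Here $\sigma_0$ and $\sigma$ are chosen to make the squared norms equal to $2$. Then $3/4\le\sigma^2\le1$.

Fix a scenario $Z$, and let $\mu:=(1+\beta)/(1+\beta^2d)$, so $1\le\mu\le1.1$. Give weight $\beta\mu$ to each of the $d$ surviving core points. Divide the remaining weight, which exceeds $1/2$, equally between $o_+$ and $o_-$. The resulting point is

$$\bar c=\mu e_0+\beta\mu\sum_{i\in[m]\setminus Z}e_i .$$

Its inner product with $o_\pm$ and with each surviving core point is $(1+\beta)\mu$, which therefore equals $\|\bar c\|^2$. For the spares,

$$\bar c^Tq_{Z',j}-\|\bar c\|^2=\gamma\mu\,(|Z'\setminus Z|-1). \tag{7}$$

This is $-\gamma\mu$ for $Z'=Z$, and nonnegative otherwise. We use the identity

$$\|c\|^2-\|\bar c\|^2=2\bar c^T(c-\bar c)+\|c-\bar c\|^2 .$$

First, move weight $1/4$ from each of $o_\pm$ to the spares of $Z$, evenly. This changes the squared norm by

$$-\gamma\mu+\tfrac14\big(\gamma^2+z\theta^2+\sigma^2/s\big)\le-\gamma/2,$$

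using $\gamma\le\theta$. So $v([n]\setminus Z)\ge2-\|\bar c\|^2+\gamma/2$.

Second, suppose $N$ contains $k$ spares of $Z$. Take any convex combination $c$ of $N\setminus Z$, and let $x_1,\ldots,x_k$ be the weights of those spares. By (7), and keeping only their private coordinates in $\|c-\bar c\|^2$,

$$\|c\|^2-\|\bar c\|^2\ge\sum_{j=1}^k\big(\sigma^2x_j^2-2\gamma\mu x_j\big)\ge-k\gamma^2\mu^2/\sigma^2\ge-2k\gamma^2 .$$

An approximating set loses at most $2\epsilon C_f\le\gamma/5$. So $\gamma/2-2k\gamma^2\le\gamma/5$, which gives $k\ge1/(7\gamma)$. This holds for each of the $\binom mz=\Omega(\epsilon^{-z/2})$ sets $Z$, and their spares are disjoint. □

### 4.2 One Spare for Each of Many Scenarios

A deletion can disturb the gap while hardly affecting the value. This allows a core of about $1/\epsilon$ points. Having one indispensable point for each $z$-subset of a core is the pattern of the extremal example for Bollobás's set-pair inequality [Bol65].

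**Theorem 4.2.** *Let $z\ge2$, $\epsilon\le1/(25z)$ and $d:=\lfloor1/(5z\epsilon)\rfloor$. There is an MEB instance for which every $(\epsilon,z)$-coreset has at least $\binom{d+z}{z}$ points. For fixed $z$ this is $\Omega(\epsilon^{-z})$.*

*Proof.* Let $m:=d+z$, $\tau:=1/d$ and $\beta:=\tau\,(1-\frac1{2z})$. Then $\beta\le1/5$ and $\tau/(2z)>2\epsilon$. Besides the core points, take for each $z$-subset $Z\subseteq[m]$ the point

$$q_Z:=(1+\beta)e_0+\frac1z\sum_{i\in Z}e_i+\sigma e_Z,\qquad\sigma^2:=2-(1+\beta)^2-\frac1z>0 .$$

All inner products are at least $1$, so $C_f\le2$.

Suppose that a coreset $N$ omits some $q_Z$. Let $c$ be the center for $N\setminus Z$, with coordinates $c_0\ge1$ and $c_i\ge0$, and put $t:=\|c\|^2-c_0$. Every surviving point $p$ satisfies

$$\|c\|^2-p^Tc\le2\epsilon. \tag{8}$$

For $p=a_i$ with $i\notin Z$, this says $c_i\ge t-2\epsilon$. Since $\sum_{i\in[m]}c_i=1$, it follows that $t\le\tau+2\epsilon$.

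Any $Z'\ne Z$ contains an index outside $Z$, so

$$\|c\|^2-q_{Z'}^Tc\ \le\ t-\beta-\frac{t-2\epsilon}{z}\ \le\ 2\epsilon-\frac{\tau}{2z}\ <\ 0 .$$

By (3), $q_{Z'}$ has weight zero. Thus $c$ is a convex combination of the $d$ surviving core points. Then $c_0=1$ and $t=\sum_{i\in[m]}c_i^2\ge\tau$, and so

$$\|c\|^2-q_Z^Tc=t-\beta\ge\frac{\tau}{2z}>2\epsilon .$$

This contradicts (8). Hence $N$ contains every $q_Z$. □

With $z=\lfloor\epsilon^{-1/2}\rfloor$, the bound is $2^{\Omega(1/\sqrt\epsilon)}$. The linear dependence on $z$ available in fixed dimension therefore has no dimension-free analog that is polynomial in $1/\epsilon$.

## 5 Two Deletions

For $z=2$, both examples of §4 give only $\Omega(\epsilon^{-2})$. The remaining factor of $\epsilon^{-1/4}$ comes from repairs that spoil one another.

**Theorem 5.1.** *For every $\epsilon\le10^{-8}$, there are a finite $n$ and a continuously differentiable concave $f$ on $S$, with $C_f\le8$, for which every $(\epsilon,2)$-coreset has size $\Omega(\epsilon^{-9/4})$.*

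Informally, there are about $\epsilon^{-3/4}$ heavy coordinates, each with its own group of spares, and about $1/\epsilon$ light coordinates. Deleting a heavy coordinate spreads weight over the spares of its group that are present, so the optimum records which ones are there. Deleting a light coordinate as well creates a demand for a spare that matches both this record and that light coordinate. A small coreset would then contain many spares, each of which anticipates nearly all the others. We make anticipation acyclic on sets of up to about $\epsilon^{-3/2}$ spares, so every group must contribute more than that many.

### 5.1 Two Tools

The first tool is a theorem of Anbalagan, Huang, Lovett, Norin, Vetta and Wu. They derived it from a result of Haight [Hai73], in their study of approximate Nash equilibria.

**Theorem 5.2** ([AHL+15]). *For every positive integer $L$, there is a finite digraph with no directed cycle of length at most $L$, and in particular no loop, such that for every set of at most $L$ vertices some vertex has an arc to each member of the set.*

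The second tool is the standard feature map of the Gaussian kernel (see [SHS06]). For a finite set $\Omega$ and $\xi\in\mathbb{R}^\Omega$, let $\Phi(\xi)\in\ell_2$ have one coordinate for each $\nu\in\{0,1,2,\ldots\}^\Omega$:

$$\Phi(\xi)_\nu:=e^{-\|\xi\|^2/2}\prod_{\omega\in\Omega}\frac{\xi_\omega^{\nu_\omega}}{\sqrt{\nu_\omega!}},\qquad\text{with }0^0=1 .$$

This map is smooth, and $\langle\Phi(\xi),\Phi(\xi')\rangle=e^{-\|\xi-\xi'\|^2/2}$. So $\Phi(\xi)$ is a unit vector. Differentiating the identity shows that, along any unit direction, the first derivative of $\Phi$ has norm $1$ and the second has norm $\sqrt3$. In particular $\Phi$ is 1-Lipschitz.

The numbers $\Phi(\xi)_\nu^2$ form a probability distribution, under which the $\nu_\omega$ are independent Poisson variables with means $\xi_\omega^2$. Also, $\Phi(\xi)_\nu=0$ whenever some $\omega$ has $\nu_\omega>0$ and $\xi_\omega=0$.

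### 5.2 The Function

Set

$$\eta:=1000\epsilon,\qquad a:=\eta/10,\qquad W:=8\eta^{3/4},\qquad\theta:=W/2,$$

$$P:=\Big\lfloor\frac1{8W}\Big\rfloor,\qquad m:=\Big\lfloor\frac1{16\eta}\Big\rfloor,\qquad L:=\Big\lfloor\frac1{2W^2}\Big\rfloor .$$

Since $\eta\le10^{-5}$, we have $\theta\le1/5$, $\theta W\le\eta/5$, $W\ge4\eta$ and $m\ge1/(17\eta)$.

Let $V$ be the vertex set of the digraph of Theorem 5.2 for this $L$. A *color* is a pair $(j,k)\in[m]\times V$, with *column* $j$ and *vertex* $k$. For each set $X$ of at most $L$ colors, fix a vertex $\kappa(X)$ that has an arc to the vertex of every color in $X$.

The coordinates of $x$ are:

- a *slack* coordinate $0$;
- *heavy* coordinates $h_1,\ldots,h_P$;
- *light* coordinates $l_1,\ldots,l_m$;
- a *spare* $q=(i,j,X)$ for each $i\in[P]$, each $j\in[m]$, and each set $X$ of at most $L$ colors. This spare has *group* $i$ and color $(j,\kappa(X))$.

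The *state* $\xi(x)$ is the affine function of $x$ with entries

$$\xi_{h_i}:=W-x_{h_i}-\theta\sum_{q\text{ in group }i}x_q,\qquad\xi_{l_j}:=2\eta-x_{l_j},\qquad\xi_{i,\chi}:=\sum_{\substack{q\text{ in group }i\\ \text{of color }\chi}}x_q,$$

for $i\in[P]$, $j\in[m]$ and all colors $\chi$.

Each spare $q=(i,j,X)$ has a *target state* $\xi^q$. With $H_X:=W/(1+\theta^2|X|)$, its nonzero entries are

$$\xi^q_{h_i}:=H_X,\qquad\xi^q_{l_j}:=2\eta,\qquad\xi^q_{i,\chi}:=\theta H_X\quad(\chi\in X).$$

Since $\theta^2L\le1/8$, we have $8W/9\le H_X\le W$. Let $\phi_q:=\Phi(\xi^q/\eta)$, a unit vector with nonnegative entries. Finally, define

$$U(x):=a\,\Phi(\xi(x)/\eta)-\sum_{\text{spares }q}x_q\phi_q,$$

$$f(x):=-\tfrac12\big(\tfrac12-x_0\big)_+^2-\tfrac12\|\xi(x)\|^2-\tfrac12\|U(x)_+\|^2, \tag{9}$$

where the subscript $+$ denotes the positive part, taken entrywise.

**Lemma 5.3.** *The function $f$ is continuously differentiable, and is concave on $S$ with $C_f\le8$. On $S$, every partial derivative of the last term of (9) has absolute value at most $\eta/5$.*

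*Proof.* The map $U\mapsto\frac12\|U_+\|^2$ is convex, and its gradient $U_+$ is 1-Lipschitz. So $f$ is continuously differentiable.

On $S$ the vector $\sum_q x_q\phi_q$ is nonnegative, so $\|U(x)_+\|\le a$. Each column of the linear part of $\xi$ has norm at most $\sqrt2$. Hence each partial derivative of the last term is at most $a(1+\sqrt2/10)\le\eta/5$ in absolute value.

For $x,y\in S$, let $D:=f(x)+(y-x)^T\nabla f(x)-f(y)$, and write $\Delta$ for the change from $x$ to $y$. The first term of (9) contributes between $0$ and $\frac12(\Delta x_0)^2$ to $D$. The second contributes exactly $\frac12\|\Delta\xi\|^2$. The third contributes

$$\Big[\tfrac12\|U(y)_+\|^2-\tfrac12\|U(x)_+\|^2-\langle U(x)_+,\Delta U\rangle\Big]+\langle U(x)_+,R\rangle,$$

where $R$ is the remainder in the first-order expansion of $U$ at $x$. The bracket lies between $0$ and $\frac12\|\Delta U\|^2$. By the bound on the second derivative of $\Phi$,

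$$|\langle U(x)_+,R\rangle|\le\frac{\sqrt3\,a^2}{2\eta^2}\|\Delta\xi\|^2\le\frac{\|\Delta\xi\|^2}{100}.$$

Therefore $D\ge0$, and $f$ is concave.

If $y=x+\alpha(x'-x)$ with $x'\in S$, then $|\Delta x_0|\le|\alpha|$, $\|\Delta\xi\|\le3|\alpha|$, and $\|\Delta U\|\le\|\Delta\xi\|/10+2|\alpha|\le2.3|\alpha|$. So $D\le(0.5+4.5+2.65+0.09)\,\alpha^2\le8\alpha^2$. □

### 5.3 Proof of Theorem 5.1

Let $N$ be an $(\epsilon,2)$-coreset for $f$. In every scenario its gap is at most $16\epsilon$.

**Lemma 5.4.** *$N$ contains the slack coordinate and all heavy and light coordinates.*

*Proof.* Take $Z=\emptyset$ and $x=x_N$. By (3), $\lambda:=x^T\nabla f(x)$ equals the partial derivative at any coordinate of positive weight. We first show that $\lambda\le2\eta/5$.

- If $x_0\ge1/2$, then $\lambda=\nabla f(x)_0=0$.
- If a spare $q$ of group $i$ has positive weight, then $\lambda=\nabla f(x)_q\le\theta\xi_{h_i}+\eta/5\le\theta W+\eta/5\le2\eta/5$.
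- Otherwise the heavy and light coordinates carry weight more than $1/2$, while $PW+2\eta m\le1/4$. So one of them has positive weight and a negative state entry, and $\lambda\le\eta/5$.

If $0\notin N$, then $\nabla f(x)_0=1/2$. If $h_i\notin N$, then $\xi_{h_i}\ge W-\theta\ge2\eta$. If $l_j\notin N$, then $\xi_{l_j}=2\eta$. In each case the missing coordinate has partial derivative at least $9\eta/5$. The gap then exceeds $\eta>16\epsilon$, a contradiction. □

Suppose now that $N$ contains at most $L$ spares of some group $i$. Let $X$ be the set of their colors. The next lemma finds a demand that no spare in $N$ can meet.

**Lemma 5.5.** *There are a column $j$ and a set $E$ of coordinates of $\ell_2$ such that $\phi_{q'}$ vanishes on $E$ for every spare $q'\in N$, while the spare $q:=(i,j,X)$ has $\|\phi_q|_E\|\ge0.97$.*

*Proof.* First suppose that $X$ meets every column. The colors in $X$ have at most $L$ distinct vertices, so these vertices induce an acyclic digraph. Number them so that every arc among them goes from a larger number to a smaller one, and give each color in $X$ the number of its vertex.

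Let $B\subseteq X$ consist of the highest-numbered color of each column, so $|B|=m$. Let $j$ be the column of a lowest-numbered member of $B$.

Consider a spare $(i,j,X')\in N$. Its color $(j,\kappa(X'))$ lies in $X$ and in column $j$, so the number of $\kappa(X')$ is at most that of every member of $B$. On the other hand, $\kappa(X')$ has an arc to the vertex of every color in $X'\cap X$, so all those colors have smaller numbers. Hence

$$X'\cap B=\emptyset. \tag{10}$$

Let $E$ be the set of those $\nu$ for which

$$\nu_{h_i}>0,\qquad\nu_{l_j}>0,\qquad\text{and}\qquad\nu_{i,\chi}>0\ \text{ for some }\chi\in B .$$

Take any spare $q'=(i',j',X')\in N$. If $i'\ne i$, then $\xi^{q'}_{h_i}=0$. If $j'\ne j$, then $\xi^{q'}_{l_j}=0$. Otherwise $\xi^{q'}_{i,\chi}=0$ for all $\chi\in B$, by (10). In each case $\phi_{q'}$ vanishes on $E$.

Under the distribution $(\phi_q)_\nu^2$, the variables $\nu_{h_i}$, $\nu_{l_j}$ and $\sum_{\chi\in B}\nu_{i,\chi}$ are Poisson. Their means are, in order,

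$$\frac{H_X^2}{\eta^2}\ge4,\qquad4,\qquad\frac{m\,\theta^2H_X^2}{\eta^2}\ge\frac{(4W^2/9)^2}{17\eta^3}\ge4 .$$

So $\|\phi_q|_E\|^2\ge1-3e^{-4}>0.97^2$.

If instead $X$ misses some column, let $j$ be that column and define $E$ by the first two conditions only. Then $N$ has no spare of the form $(i,j,X')$, and the same argument applies. □

*Proof of Theorem 5.1.* Continue with $i$, $X$, $j$, $q$ and $E$ as above. Note that $q\notin N$, since $\phi_q$ does not vanish on $E$. Delete $Z:=\{h_i,l_j\}$, and put $M:=N\setminus Z$ and $v_0:=-\frac12\|\xi^q\|^2$.

*An upper bound on $v(M)$.* Let $x\in S_M$, and let $T$ be its total weight on group $i$. Every spare of group $i$ in $M$ has its color in $X$, so

$$\langle\xi^q,\xi(x)\rangle=H_X(W-\theta T)+4\eta^2+\theta H_XT=H_XW+4\eta^2=\|\xi^q\|^2 .$$

With $b:=\|\xi(x)-\xi^q\|$, it follows that $\|\xi(x)\|^2=\|\xi^q\|^2+b^2$.

On $E$, the vector $U(x)$ agrees with $a\,\Phi(\xi(x)/\eta)$, which is within distance $b/10$ of the nonnegative vector $a\phi_q$. So $\|U(x)_+\|+b/10\ge0.97a$. By the Cauchy–Schwarz inequality, $\|U(x)_+\|^2+b^2\ge(0.97a)^2/1.01$. Therefore

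$$v(M)\le v_0-0.46\,a^2. \tag{11}$$

*A better point that uses $q$.* Define $x$ by giving

- weight $W$ to each heavy coordinate other than $h_i$;
- weight $2\eta$ to each light coordinate other than $l_j$;
- weight $\theta H_X$ to one spare of $N$ in group $i$ for each color in $X$;
- weight $a/2$ to $q$.

These weights total at most $(\frac18-W)+\frac18+\frac14+\frac a2\le\frac12$. Give the rest to the slack coordinate, so that the first term of (9) vanishes. By Lemma 5.4, the only weight outside $M$ is the $a/2$ on $q$.

Without the weight on $q$, the state would be exactly $\xi^q$. That weight changes the state by a vector $\Delta$, with entry $-\theta a/2$ at $h_i$ and entry $a/2$ at one pair $(i,\chi)$. Thus $\|\Delta\|\le0.51a$. Also $\langle\xi^q,\Delta\rangle\le0$, because $\xi^q_{i,\chi}\le\theta H_X$.

Entrywise, $U(x)\le a\,\Phi(\xi(x)/\eta)-\frac a2\phi_q$. Hence $\|U(x)_+\|\le a/2+\|\Delta\|/10\le0.551a$. Altogether,

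$$f(x)\ge v_0-\tfrac12(0.51a)^2-\tfrac12(0.551a)^2\ge v_0-0.29\,a^2. \tag{12}$$

By (11), (12) and Lemma 2.1(d),

$$g_Z(x_M)\ge\frac{0.17\,a^2}{a/2}=34\epsilon>16\epsilon .$$

This contradicts the assumption that $N$ is an $(\epsilon,2)$-coreset. So $N$ has more than $L$ spares in every group, and

$$|N|>PL=\Omega(W^{-3})=\Omega(\epsilon^{-9/4}).\qquad\square$$

## 6 Conclusions

For general concave functions and every fixed number of deletions, the worst-case sizes of coresets and of approximating sets are now known up to constant factors. For MEB one case is not settled: with two deletions, the worst-case coreset size lies between $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-9/4})$. The example of §5 uses both a non-quadratic objective and a very large $n$, and we do not know whether either is necessary.

We have not determined the size when $z$ grows with $1/\epsilon$, beyond the lower bound of Theorem 4.2. The upper bounds concern size only, and we have made no attempt to optimize the time needed to find the sets.

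## References

[AHL+15] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu. Large supports are required for well-supported Nash equilibria. In *APPROX/RANDOM*, 2015.

[AHPY08] P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39, 2008.

[BC08] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry: Theory and Applications*, 40(1), 2008.

[BHPI02] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.

[Bol65] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010. Numbering follows the version of July 22, 2008.

[GJ09] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *Symposium on Computational Geometry*, 2009.

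[Hai73] J. A. Haight. Difference covers which have small $k$-sums for any $k$. *Mathematika*, 20, 1973.

[HLW26] P. Huang, Y. Li, and X. Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.

[HPW04] S. Har-Peled and Y. Wang. Shape fitting with outliers. *SIAM Journal on Computing*, 33(2), 2004.

[Mat95] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14, 1995.

[PSS26] M. Prabhu, C. Schwiegelshohn, and S. Shyam. Fault tolerant coresets. arXiv:2611.17574, 2026.

[SBTP23] B. Shi, A. Bhaskara, W. M. Tai, and J. M. Phillips. On mergable coresets for polytope distance. arXiv:2311.05651, 2023.

[SHS06] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10), 2006.
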